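# Subquadratic Hierarchical Clustering Without Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Abboud, Cohen-Addad and Houdrouge reduced approximate Average-Linkage and Ward's method on $n$ Euclidean points to $\widetilde O(n)$ approximate nearest neighbor operations. Their Average-Linkage algorithm represents clusters by random samples. Its analysis has to establish the accuracy of the samples and the quality of the merges simultaneously.

We give a simpler proof, with the same approximation factor and within the same running time. We sort each coordinate of a cluster, cut it into $O(1/\varepsilon)$ equal blocks, and keep the block means. An elementary inequality shows that these means preserve the average $L_1$ distance between *any* two sets. Both theorems then follow from one merging loop that works for any symmetric dissimilarity. The only random step is a standard embedding of the input into $L_1$.

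## 1 Introduction

Agglomerative Hierarchical Clustering (HC) starts from $n$ singleton clusters and repeatedly merges the two that are least dissimilar. Average-Linkage measures dissimilarity by the mean distance between the points of two clusters. Ward's method uses the increase in squared error caused by merging them. In both cases the first merge already solves the closest pair problem, so in high dimension it is natural to allow approximation.

Abboud, Cohen-Addad and Houdrouge [1] showed that the approximate procedures cost little more than $n$ operations of an Approximate Nearest Neighbor (ANN) data structure. For Ward's method the reduction is short, since a cluster is described by its size and centroid. The difficulty lies in Average-Linkage.

For that case, [1] finds an approximate median of a cluster, separates the outliers, samples $\Theta(\varepsilon^{-6}\log^3 n)$ of the other points, and adds a correction for the outliers. Samples are refreshed lazily and stored in a family of ANN structures indexed by pairs of sample sizes. A three-part invariant ties their accuracy to the history of merges.

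Is there a summary of a cluster that is always accurate, however the cluster was formed, and cheap enough to recompute after every merge? We show that sorting and averaging provide one.

### 1.1 Our Contribution

We prove the two main theorems of [1]. Throughout, $P\subset\mathbb R^d$ consists of $n\ge2$ distinct points, and $\Delta$ is the ratio of its largest to its smallest distance. The parameters $\gamma\ge1$ and $\varepsilon\in(0,1]$ are arbitrary.

**Theorem 1.1.** *Suppose that a Euclidean $\sqrt\gamma$-ANN data structure takes time $T$ per insertion, deletion and query. Then a $\gamma(1+\varepsilon)$-approximation of Ward's method on $P$ can be computed in time $O(nT\varepsilon^{-2}\log(\Delta n)\log n)$.*

**Theorem 1.2.** *Suppose that a $\gamma$-ANN data structure for the $L_1$ norm takes time $T$ per insertion, deletion and query. Then, with probability at least $1-n^{-3}$, a $\gamma(1+\varepsilon)$-approximation of Euclidean Average-Linkage on $P$ can be computed in time*
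$$O\big(nT(\varepsilon^{-1}\log(2\Delta)+\log^2 n)+nd\,\varepsilon^{-2}\log n\big)\ \le\ nT\varepsilon^{-2}\log^{O(1)}(\Delta n).$$

The simplification is in Theorem 1.2. Medians, outliers, samples, correction terms and lazy updates all disappear, as does the induction linking estimates to merges. They are replaced by one inequality about sorted real numbers (Lemma 3.1) and by prefix sums in search trees.

The algorithm uses a single ANN structure, in dimension $O(\varepsilon^{-4}\log n)$. If the input distances are already $L_1$ distances, the reduction is deterministic and uses dimension $O(d/\varepsilon^2)$.

For Theorem 1.1 we keep the data structure of [1], whose analysis was already short. We change the order of the merges so that one argument covers both theorems. This also closes a gap in the original analysis of Ward's method (Remark 2.3).

### 1.2 Related Works

The closest work is [1], and we know of no other proof of Theorem 1.2 with the factor $\gamma(1+\varepsilon)$. We reuse three of its ideas and prove what we need about each: geometrically increasing thresholds, size classes for Ward's method, and concatenating points so that one $L_1$ distance equals a sum over all pairs.

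Lavastida et al. [8] speed up Average-Linkage by mapping each cluster to a point, at the price of a constant factor in the distances. Moseley et al. [9] treat non-Euclidean metrics. Bateni et al. [2] reduce Centroid-Linkage to ANN using a priority queue. As in [1, 2], we bound the dissimilarity of two clusters through the query made by the more recent one. The rule of merging a cluster repeatedly until its neighbors are far again appears in the parallel algorithm of [3], which also notes that approximate Ward merges can lower the minimum dissimilarity.

Replacing consecutive points on a line by their mean is the coreset technique of Har-Peled and Kushal [6], refined by Huang et al. [7]. The observation that only the block containing the query point causes error is from [6]. Those works choose blocks according to their cost and obtain weighted coresets. Our point is that blocks of *equal cardinality* suffice. Their means can be assembled across coordinates into unweighted points, and they are easy to maintain under merges. Studying the Euclidean 1-median cost through the coordinates of an $L_1$ embedding also has precedent, for instance in the work of Carmel and Krauthgamer on uniform sampling [5].

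### 1.3 On the Notion of Approximation

We use the definition of [1]. A sequence of $n-1$ merges is a *$c$-approximation* for a dissimilarity $D$ if every merged pair $A,B$ satisfies $D(A,B)\le c\,D(A',B')$ for all pairs $A'\ne B'$ of clusters present just before that merge.

A $c$-ANN structure stores labelled vectors. Given a query vector, it returns a stored vector whose distance is at most $c$ times the smallest. The time $T$ refers to at most $n$ stored vectors, in the dimension in which the structure is used. Arithmetic has unit cost. We take $T$ to be at least that dimension and at least $d$, that is, long enough to read a vector or an input point.

Like the originals, our theorems are reductions that assume the structure answers correctly. Queries depend on earlier answers, so a randomized structure must tolerate adaptive use, and its failure probability is added to ours. Bateni et al. [2] raised this point about [1] and discuss suitable structures.

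## 2 A $\gamma$-Approximation of Ward's Method

### 2.1 Preliminaries

For the analysis, scale $P$ so that its distances lie in $[1,\Delta]$. Write $\mu(A)$ for the centroid of $A$, and let $ESS(A)=\sum_{x\in A}\|x-\mu(A)\|_2^2$. Ward's dissimilarity has the classical form
$$W(A,B)=ESS(A\cup B)-ESS(A)-ESS(B)=\frac{\|\mu(A)-\mu(B)\|_2^2}{1/|A|+1/|B|}.\tag{1}$$
We keep the size and centroid of each cluster, so a merge or an evaluation of $W$ takes time $O(d)$.

More generally, let $D$ be any symmetric nonnegative function on pairs of disjoint clusters. An *$\alpha$-nearest cluster structure* for $D$ stores disjoint clusters under insertions and deletions. For a cluster $C$ disjoint from them, Query$(C)$ returns a stored $B$ such that $D(C,B)\le\alpha D(C,B')$ for every stored $B'$.

### 2.2 Finding the Nearest Cluster

Place a cluster $B$ in class $\lfloor\log_{1+\varepsilon}|B|\rfloor$. For each class, keep the centroids in a $\sqrt\gamma$-ANN structure. To answer Query$(C)$, query every nonempty class with $\mu(C)$ and return the answer that minimizes $W(C,\cdot)$. The next lemma, like those after it, is proved in Appendix A.

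**Lemma 2.1.** *This is a $\gamma(1+\varepsilon)$-nearest cluster structure for $W$, with time $O(T\varepsilon^{-1}\log n)$ per operation.*

### 2.3 The Main Algorithm

The algorithm takes an $\alpha$-nearest cluster structure for any $D$. Each iteration of Step 2 is a *round*, and $v$ is its *threshold*.

1. Insert the singletons one at a time, querying each except the first just before its insertion. Let $v$ be the smallest dissimilarity found by these queries.
2. While there is more than one cluster, set $v\leftarrow(1+\varepsilon)v$ and list the stored clusters. For each listed cluster $C$ that is still unmerged when its turn comes:
   - (a) Delete $C$ from the structure.
   - (b) While the structure is nonempty and $B=\text{Query}(C)$ satisfies $D(C,B)\le v$, delete $B$ and merge: $C\leftarrow C\cup B$.
   - (c) Insert $C$.

**Lemma 2.2.** *Suppose that $D\ge D_{\min}>0$ on pairs of singletons and $D\le D_{\max}$ on all pairs. The algorithm computes an $\alpha(1+\varepsilon)$-approximation for $D$, using $O(n\varepsilon^{-1}\log(2D_{\max}/D_{\min}))$ structure operations and evaluations of $D$.*

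**Remark 2.3.** It matters that Step (b) stays with the new cluster. Take $P=\{0,1,2,3\}$ and $\gamma=4$. A 2-ANN structure may answer each point with the point at distance 2, so the first merge may create $\{0,2\}$. The pseudocode for Ward's method in [1] may then pick $\{3\}$ and merge it with $\{1\}$ at cost 2, although $W(\{0,2\},\{1\})=0$.

## 3 A $\gamma$-Approximation of Average-Linkage

### 3.1 Preliminaries

For finite nonempty multisets $A,B$ and $p\in\{1,2\}$, let
$$\operatorname{avg}_p(A,B)=\frac1{|A||B|}\sum_{a\in A}\sum_{b\in B}\|a-b\|_p .$$
Our target is $\operatorname{avg}_2$. As in [1], we first pass to $L_1$ by a standard embedding.

**Fact 1.** *For some $m=O(\varepsilon^{-2}\log n)$, one can compute in time $O(ndm)$ a random map $f:P\to\mathbb R^m$ such that, with probability at least $1-n^{-3}$,*
$$\|x-y\|_2\le\|f(x)-f(y)\|_1\le(1+\varepsilon)\|x-y\|_2\qquad\text{for all }x,y\in P.$$

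Since $\operatorname{avg}_1$ is a sum over coordinates, it is enough to summarize numbers on a line.

**Lemma 3.1.** *Cut a sorted list of reals into $q\ge2$ consecutive blocks of equal length. For $y\in\mathbb R$, let $X$ be the average distance from $y$ to the entries, and let $Z$ be the average distance from $y$ to the $q$ block means. Then*
$$Z\le X\le\Big(1+\frac2{q-1}\Big)Z.$$

### 3.2 Overview and Main Data Structure

Fix $q=1+\lceil2/\varepsilon\rceil$, and let $A\subset\mathbb R^m$ be a cluster. For each coordinate $t$, sort the $t$-th coordinates of its points. Repeat every entry $q$ times, to ensure divisibility, and cut the list into $q$ blocks of length $|A|$. Let $s_j(A)\in\mathbb R^m$ be the point whose $t$-th coordinate is the mean of the $j$-th block of the $t$-th list.

The *summary* of $A$ is the multiset $S(A)=\{s_1(A),\dots,s_q(A)\}$. Define the symmetric dissimilarity
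$$\widehat D(A,B)=\operatorname{avg}_1(S(A),S(B)).$$

**Lemma 3.2.** *For all finite nonempty $A,B\subset\mathbb R^m$,*
$$\widehat D(A,B)\le\operatorname{avg}_1(A,B)\le(1+\varepsilon)^2\widehat D(A,B).$$

Let $\operatorname{row}(A)$ be the $q\times q$ array with $s_i(A)$ in position $(i,j)$. Let $\operatorname{col}(B)$ be the array with $s_j(B)$ in position $(i,j)$. Viewing both as vectors in $\mathbb R^{mq^2}$, we have
$$\|\operatorname{row}(A)-\operatorname{col}(B)\|_1=\sum_{i,j}\|s_i(A)-s_j(B)\|_1=q^2\widehat D(A,B).\tag{2}$$
Thus one $\gamma$-ANN structure is a $\gamma$-nearest cluster structure for $\widehat D$: store $B$ as $\operatorname{col}(B)$, and query $C$ as $\operatorname{row}(C)$.

**Lemma 3.3.** *Along any sequence of merges, the summary of each cluster can be computed when the cluster is created, in total time $O(nm(\log^2n+q\log n))$.*

### 3.3 The Algorithm

1. Replace $P$ by $f(P)$.
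2. Run the algorithm of Section 2.3 for $\widehat D$, using the structure given by (2) and computing the summary of each new cluster.

For inputs under the $L_1$ norm, omit the first step and take $m=d$.

## References

[1] A. Abboud, V. Cohen-Addad, and H. Houdrouge. Subquadratic high-dimensional hierarchical clustering. In *NeurIPS*, 2019.

[2] M. Bateni, L. Dhulipala, W. Fletcher, K. N. Gowda, D E. Hershkowitz, R. Jayaram, and J. Łącki. Efficient centroid-linkage clustering. In *NeurIPS*, 2024.

[3] M. Bateni, L. Dhulipala, W. Fletcher, K. N. Gowda, D E. Hershkowitz, R. Jayaram, and J. Łącki. Parallel hierarchical agglomerative clustering in low dimensions. arXiv:2507.20047, 2025.

[4] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[5] A. Carmel and R. Krauthgamer. Stable coresets: Unleashing the power of uniform sampling. arXiv:2509.22189, 2025.

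[6] S. Har-Peled and A. Kushal. Smaller coresets for $k$-median and $k$-means clustering. *Discrete & Computational Geometry*, 37:3–19, 2007.

[7] L. Huang, R. Huang, Z. Huang, and X. Wu. On coresets for clustering in small dimensional Euclidean spaces. arXiv:2302.13737, 2023.

[8] T. Lavastida, K. Lu, B. Moseley, and Y. Wang. Scaling average-linkage via sparse cluster embeddings. In *ACML*, PMLR 157:1429–1444, 2021.

[9] B. Moseley, S. Vassilvitskii, and Y. Wang. Hierarchical clustering in general metric spaces using approximate nearest neighbors. In *AISTATS*, PMLR 130:2440–2448, 2021.

## A Proofs and Details

### A.1 The Data Structure for Ward's Method

*Proof of Lemma 2.1.* There are $O(\varepsilon^{-1}\log n)$ classes, which gives the time bound. Let $B^*$ minimize $W(C,\cdot)$ among the stored clusters, and let $B$ be the answer from its class. Then
$$\|\mu(C)-\mu(B)\|_2^2\le\gamma\|\mu(C)-\mu(B^*)\|_2^2\qquad\text{and}\qquad|B|\le(1+\varepsilon)|B^*|.$$
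By (1), $W(C,B)\le\gamma(1+\varepsilon)W(C,B^*)$. The cluster returned is at least as good as $B$. ∎

### A.2 Running Time and Correctness of the Main Algorithm

*Proof of Lemma 2.2.*

**Running time.** A round uses $O(1)$ operations per listed cluster and per merge, hence $O(n)$ in all. Step 1 sets $v\ge D_{\min}$. In a round with $v\ge D_{\max}$, the first listed cluster absorbs all the others. So there are at most $1+\log_{1+\varepsilon}(D_{\max}/D_{\min})$ rounds.

**Correctness.** We claim that, throughout a round with threshold $v$, any two stored clusters satisfy
$$v\le\alpha(1+\varepsilon)D(A,A').\tag{3}$$
Regard Step 1 as round 0, whose threshold is the value it computes. By symmetry, assume that $A$ was inserted more recently than $A'$. Every cluster stored at the start of a round is deleted during that round. Hence the latest insertion of $A$ took place in the current round or the previous one, whose threshold is at least $v/(1+\varepsilon)$.

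Just before that insertion, Query$(A)$ returned some $B$ with $D(A,B)\ge v/(1+\varepsilon)$. This holds by the choice of threshold in round 0, and by the exit condition of Step (b) in later rounds. Since $A'$ was stored at the time, $D(A,B)\le\alpha D(A,A')$. This proves (3).

Now consider a merge of $C$ with $B$. The clusters present are $C$ and the stored ones. For a pair $C,B'$, the query guarantees $D(C,B)\le\alpha D(C,B')$. For a stored pair $A,A'$, inequality (3) gives $D(C,B)\le v\le\alpha(1+\varepsilon)D(A,A')$. ∎

*Proof of Theorem 1.1.* By (1), we may take $D_{\min}=1/2$ and $D_{\max}=n\Delta^2$ for $W$. Lemmas 2.1 and 2.2 give a $\gamma(1+\varepsilon)^2$-approximation using $O(n\varepsilon^{-1}\log(\Delta n))$ operations, each taking time $O(T\varepsilon^{-1}\log n)$. Replace $\varepsilon$ by $\varepsilon/3$. ∎

### A.3 Proofs for Average-Linkage

#### A.3.1 Embedding the Input

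*Proof of Fact 1.* We use Gaussian concentration [4, Theorem 5.6]: if $g$ is a standard Gaussian vector and $F$ is $\lambda$-Lipschitz for the Euclidean norm, then
$$\Pr[\,|F(g)-\mathbb EF(g)|>t\,]\le2e^{-t^2/(2\lambda^2)}.$$

Let $G$ be an $m\times d$ matrix of independent standard Gaussians, where $m=\lceil45\pi\varepsilon^{-2}\ln n\rceil$. For a unit vector $u$, the vector $Gu$ is standard Gaussian, and $\|Gu\|_1$ has mean $M=m\sqrt{2/\pi}$. The $L_1$ norm is $\sqrt m$-Lipschitz. So $\|Gu\|_1$ lies in $(1\pm\varepsilon/3)M$ except with probability at most $2e^{-\varepsilon^2m/(9\pi)}\le2n^{-5}$.

Take a union bound over the $\binom n2$ directions determined by $P$, and set $f(x)=Gx/((1-\varepsilon/3)M)$. The claim follows from $(1+\varepsilon/3)/(1-\varepsilon/3)\le1+\varepsilon$. ∎

#### A.3.2 Approximating Cluster Distance by Block Means

*Proof of Lemma 3.1.* Translate so that $y=0$. Call a block *mixed* if it has both a positive and a negative entry. In any other block, the mean of the absolute values equals the absolute value of the mean. So $X=Z$ if no block is mixed.

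Otherwise exactly one block is mixed, because the list is sorted. Let $u$ and $w$ be the means of $\max(x,0)$ and $\max(-x,0)$ over its entries $x$, and let $h=\min(u,w)$. Then
$$q(X-Z)=(u+w)-|u-w|=2h.$$
The largest entry of this block is at least $u$, and its smallest is at most $-w$. Hence every later block has mean at least $h$, and every earlier block has mean at most $-h$. It follows that $qZ\ge(q-1)h$, and so $0\le X-Z\le2Z/(q-1)$. ∎

*Proof of Lemma 3.2.* Let $Y$ be any finite nonempty multiset in $\mathbb R^m$. Apply Lemma 3.1 to each coordinate of each $y\in Y$, sum over the coordinates, and average over $y$. Repeating every entry $q$ times changes no average, and $2/(q-1)\le\varepsilon$. Therefore
$$\operatorname{avg}_1(S(A),Y)\le\operatorname{avg}_1(A,Y)\le(1+\varepsilon)\operatorname{avg}_1(S(A),Y).$$
Use this first for $A$ with $Y=B$, and then for $B$ with $Y=S(A)$. ∎

### A.4 Running Time and Correctness for Average-Linkage

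*Proof of Lemma 3.3.* For each cluster and coordinate, keep the values, with multiplicity, in a balanced search tree. Each node records the size and the sum of its subtree. On a merge, insert the points of the smaller cluster into the trees of the larger. A point moves at most $\log_2n$ times, since its cluster at least doubles each time. All insertions therefore cost $O(nm\log^2n)$.

One descent of a tree gives the sum $\sigma(r)$ of its $r$ smallest values in time $O(\log n)$. In the list with every entry repeated $q$ times, the first $qr+b$ entries, for $0\le b<q$, sum to
$$(q-b)\sigma(r)+b\,\sigma(r+1),$$
where the last term is omitted if $b=0$. Each block sum is a difference of two such prefix sums. So each of the $2n-1$ summaries takes time $O(mq\log n)$. ∎

*Proof of Theorem 1.2.* Assume that the embedding of Fact 1 succeeds. Evaluate $\operatorname{avg}_2$ on the original clusters and $\widehat D$ on their images. Averaging Fact 1 over pairs of points and applying Lemma 3.2 gives, on all pairs of clusters,
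$$\operatorname{avg}_2\le(1+\varepsilon)^2\widehat D\qquad\text{and}\qquad\widehat D\le(1+\varepsilon)\operatorname{avg}_2 .$$
The summary of a singleton consists of $q$ copies of its point, so $\widehat D\ge1$ on pairs of singletons. By (2), Lemma 2.2 applies with $\alpha=\gamma$, $D_{\min}=1$ and $D_{\max}=2\Delta$.

Whenever $A,B$ are merged and $A',B'$ is any pair of clusters then present,
$$\operatorname{avg}_2(A,B)\le(1+\varepsilon)^2\widehat D(A,B)\le\gamma(1+\varepsilon)^3\widehat D(A',B')\le\gamma(1+\varepsilon)^4\operatorname{avg}_2(A',B').$$

There are $O(n\varepsilon^{-1}\log(2\Delta))$ ANN operations, in dimension $mq^2=O(\varepsilon^{-4}\log n)$. Writing a vector or evaluating $\widehat D$ takes time $O(mq^2)=O(T)$. The summaries cost $O(nT\log^2n)$ by Lemma 3.3, and the embedding costs $O(nd\varepsilon^{-2}\log n)$. Finally, replace $\varepsilon$ by $\varepsilon/8$ and note that $(1+\varepsilon/8)^4\le1+\varepsilon$. ∎
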